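# Nearly Tight Bounds for Learning Safe Contextual Monitors: The Cost of Deterministic Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—A contextual runtime monitor picks one of $n$ black-box controllers according to a $d$-dimensional context. Luque-Cerpa et al. learn such monitors from simulation runs, assuming logistic violation probabilities with bounded parameters. In this model, we determine how many runs are needed to bring the monitor's worst-context violation probability within a small $\epsilon$ of the best possible. Over operational domains that are unions of $K$ convex sets, the minimax number of runs is, up to logarithmic factors,
$$\frac{n\min\{K,d\}+d^2\min\{n,\,Kd,\,K/\epsilon^2\}}{\epsilon^2}.$$
The main contribution is the lower bound, which holds for every adaptive learner and every representation of a deterministic monitor. When $n\ge d$ and $\epsilon\le d^{-1/2}$, even a convex domain can require $\Omega(d^3/\epsilon^2)$ runs. This cost comes from determinism: on convex domains, a monitor that selects at random can be learned from $\tilde O((n+d^2)/\epsilon^2)$ runs. We also construct a convex domain on which regularized uncertainty sampling needs $\Omega(nd^2/\epsilon^2)$ runs for large $d$.

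**Index Terms**—Runtime assurance, Contextual bandits, Minimax lower bounds

## I. INTRODUCTION

Learned controllers tend to be reliable in some operating conditions and unreliable in others. Luque-Cerpa et al. [1] therefore place a monitor over an ensemble of controllers. The monitor reads the context and hands control to the controller it expects to be safest. It is trained in simulation, always testing the pair of controller and context about which it is most uncertain. Under a logistic model, they bound its worst-context regret after $T$ runs by $\tilde O(nd/\sqrt T)$, treating norm and curvature bounds as constants. They give no lower bound.

This paper asks how far that guarantee can be improved. We study the regret, and also a weaker criterion that we call the *safety gap*: the monitor's violation probability in its worst context, minus that of the best monitor. A small gap means that the monitor covers the operational domain almost as well as the ensemble allows. Since the gap is at most the regret, lower bounds on the gap apply to both.

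As an example, take a lane-keeping car with several camera-based controllers. Fix the weather and the road type, and let the distances to other road users vary over intervals. This gives a convex set of contexts, which we call a *mode*. The operational domain is a union of $K$ modes. By Helly's theorem, $d+1$ controllers attain the best worst-case safety level of a mode, however large the ensemble is. A learner must find such controllers and then learn when to use each. We determine the cost of both tasks.

Our results assume the bounded logistic model and a sufficiently small $\epsilon$.

- **Lower bound.** Every learner of deterministic monitors needs the number of runs displayed in the abstract, up to a factor $O(\ln^2 n)$. For convex domains the loss is only a constant (Theorem 1).
- **Matching learner.** That number suffices up to logarithmic factors, with monitors of the same form as in [1] (Theorem 2).
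- **The guarantee and the rule of [1].** For large $d$ and $n\le e^{d/64}$, the minimax regret is $\tilde\Theta(d\sqrt{n/T})$ (Corollary 1). For large $d$, regularized uncertainty sampling needs $\Omega(nd^2/\epsilon^2)$ runs to reach gap $\epsilon$ on some convex domain (Corollary 2).
- **Randomized monitors.** On convex domains, these can be learned from $\tilde O((n+d^2)/\epsilon^2)$ runs (Theorem 3).

Section II reviews earlier work and Section III defines the problem. Section IV presents the lower bound, Section V the matching learner, and Section VI the consequences. All proofs are in the Appendix.

## II. RELATED WORK

### A. Runtime Assurance for Control Ensembles

The Simplex architecture [2] switches between an unverified controller and a fail-safe. The monitors of [1] extend it to many unverified controllers. The experiments in [1] examine the effects of coverage, active sampling and ensemble size. We keep their statistical model and study the number of runs that any method needs.

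### B. Active Contextual Bandits

The sampling rule of [1] is adapted from Das et al. [3]. For preference feedback with one shared parameter, they prove a worst-context upper bound $\tilde O(d\sqrt{\kappa/T})$, where $\kappa$ measures curvature, and a lower bound $\Omega(d/\sqrt T)$. Brunskill et al. [4] choose contexts actively, but average the regret over contexts. Liu et al. [5] find the leading minimax term for recommending a single action in a logistic bandit. These lower bounds do not address the safety gap or the number of separately parameterized controllers that must be learned.

### C. Stochastic Games and Feasibility Testing

Deciding whether an ensemble covers a convex domain is a linear feasibility problem. Gangrade et al. [6] test feasibility at margin $\Gamma$ with $\tilde O(d^2/\Gamma^2)$ queries, each of which observes all constraints. Soma et al. [7] and Haghtalab et al. [8] solve stochastic minimax problems by self-play, at a cost additive in the number of groups. Our Lemma 6 applies their method, and it is the source of the additive dependence on $n$.

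These algorithms return a decision, a point or a mixture. A monitor must name a safe controller in every context, and our lower bound shows that this can cost a factor $d$ more than finding a good mixture.

We use several other known ideas: bounding mutual information by a log-Sobolev inequality (see [9]), the hidden-arm lower bound [10], estimating logarithms by inverse binomial sampling [11], and the center-of-gravity method (see [12]). To our knowledge, the counting argument of Lemma 1, the resulting minimax rate, and the separation from randomized monitors are new.

## III. PROBLEM FORMULATION

**Notation.** We write $\sigma$ for the logistic function and $\|x\|_A^2=x^\top Ax$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in $n$, $d$ and $1/\epsilon$. Constants may depend on the norm bound $q$ below unless they are called absolute.

### A. Controllers, Contexts and Runs

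The controllers form a set $C=\{1,\dots,n\}$ with $n\ge2$. The domain $X$ lies in the unit ball of $\mathbb R^d$. It is given as a union of at most $K$ nonempty compact convex modes. In context $\xi$, controller $c$ violates the specification with probability
$$p_c(\xi)=\sigma(\theta_c^\top\xi),\qquad \|\theta_c\|\le q,$$
where $\theta_c$ is unknown and $q\ge1$ is a known constant. We put $\kappa=1/\dot\sigma(q)$.

In a *run*, the learner chooses $(c,\xi)\in C\times X$ and observes a fresh Bernoulli variable with mean $p_c(\xi)$. The learner may be adaptive and randomized. After at most $T$ runs it outputs a monitor, which may be any function $\pi:X\to C$. As in the analysis of [1], a run has one context and one controller.

### B. Problem Statement

The best safety level of the ensemble is $p^*=\max_{\xi\in X}\min_c p_c(\xi)$. The regret of [1] and the safety gap are
$$\mathrm{Reg}(\pi)=\sup_{\xi\in X}\big(p_{\pi(\xi)}(\xi)-\min_c p_c(\xi)\big),\qquad
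\mathrm{Gap}(\pi)=\sup_{\xi\in X}p_{\pi(\xi)}(\xi)-p^*.$$
Clearly $0\le\mathrm{Gap}\le\mathrm{Reg}$. A monitor with gap $\epsilon$ meets the threshold $p^*+\epsilon$ everywhere without a fail-safe. No monitor can do this for a threshold below $p^*$.

Let $T^*=T^*(n,d,K,\epsilon)$ be the least $T$ with the following property: for every such domain, some learner achieves $\mathrm{Gap}\le\epsilon$ with probability at least $2/3$, whatever the parameters. We compare $T^*$ with
$$F=\frac{n\min\{K,d\}+d^2\min\{n,\,Kd,\,K/\epsilon^2\}}{\epsilon^2}.$$

## IV. LIMITS ON LEARNING CONTEXTUAL MONITORS

The first term of $F$ is the cost of searching for good controllers. The second is the cost of learning when to use them, and it comes from the following ensemble.

**The hard ensemble.** Let $d\ge1800$ and $\epsilon\le1/288$. Put
$$m=\lfloor d/3\rfloor,\qquad \lambda=24\epsilon,\qquad Q=\{\pm m^{-1/2}\}^m.$$
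Take positive integers $h,J$ with
$$h\le\min\{m,\ 1/(144\lambda^2)\},\qquad J\le e^{m/16},\qquad 2Jh\le n,\tag{1}$$
and set $a=4\lambda\sqrt h\le1/3$.

Choose $u_1,\dots,u_J\in Q$ with pairwise inner products at most $1/2$. A random choice works with positive probability, because each pair fails with probability at most $e^{-m/8}$.

Contexts have the form $\xi=(u,y,z)/\sqrt3$ with $u,z\in\mathbb R^m$ and $y\in\mathbb R^h$, padded with zeros. Mode $j$ is the convex set given by
$$u=u_j,\qquad \|y\|\le1,\qquad \textstyle\sum_iy_i=0,\qquad \|z\|\le1.$$
For each $j\le J$ and $i\le h$ there is a hidden vector $s_{ji}\in Q$ and a pair of controllers
$$\theta_{j,i,\pm}=\sqrt3\,(-a u_j,\ a e_i,\ \pm\lambda s_{ji}).$$
Their squared norms are at most $99\lambda^2h<1$. All remaining controllers have $\theta_c=0$.

Define the *excess* of controller $c$ at $\xi$ as $\theta_c^\top\xi+a$. For controller $(j,i,\pm)$ it equals
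$$a(1-u_j^\top u)+a y_i\pm\lambda s_{ji}^\top z.\tag{2}$$
In mode $j$, some $y_i$ is nonpositive, and one of the two signs makes the last term nonpositive. Hence $p^*\le\sigma(-a)$.

**Why it is hard.** Using pair $i$ safely requires knowledge of $s_{ji}$. Suppose the learner knows only a small fraction of these vectors. A suitable $y$ makes all the known pairs unsafe, while giving the other pairs too little slack to be used blindly. The monitor must then assign some unknown controller to a large set of values of $z$. By concentration of measure, that set almost certainly contains a value at which the controller is unsafe.

**Theorem 1.** *There is an absolute constant $b>0$ such that, for all $n\ge2$, $d,K\ge1$ and $0<\epsilon\le1/288$,*
$$T^*\ge bF/\ln^2n.$$
*If $\min\{K,n\}\le e^{d/64}$, and in particular if $K=1$, then $T^*\ge bF$.*

**Remark 1.** The proof in [1] bounds the norm of the stacked vector $(\theta_1,\dots,\theta_n)$, whereas we bound each $\theta_c$. In all our hard instances, the stacked norm is $O(\epsilon\sqrt{nd})$. The lower bounds therefore also hold under that normalization once $\epsilon\sqrt{nd}$ is below an absolute constant.

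## V. LEARNING MONITORS AT THE OPTIMAL RATE

Let $\tau=\epsilon/2$ and $v=\max_{\xi\in X}\min_c\theta_c^\top\xi$, so that $p^*=\sigma(v)$. The learner does not know $v$. Let
$$M=\min\big\{\lceil4q^2/\tau^2\rceil,\ \lceil3d\ln(2q/\tau)\rceil\big\}.$$
We use two kinds of estimate of $\theta_c$, both with logit error at most $\tau$ with high probability.

- A *pilot* $\tilde\theta_c$ costs $\tilde O(d/\tau^2)$ runs. It is accurate at any one context chosen independently of it.
- A *fit* $\hat\theta_c$ costs $\tilde O(d^2/\tau^2)$ runs. It is accurate on all of $X$.

**Algorithm 1: Monitor learning by covering**

1. If $n\le KM$, fit every controller, set $C'=C$, and go to Line 7.
2. Set $C'=\emptyset$.
3. For each mode and for $t=1,\dots,M$, do Lines 4–6.
4. Select a context $\xi_t$ in the mode.
5. Search for a controller $c_t$ with $\theta_{c_t}^\top\xi_t\le v+3\tau$.
6. If $c_t\notin C'$, fit it and add it to $C'$.
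7. Return $\pi(\xi)=\arg\min_{c\in C'}\hat\theta_c^\top\xi$.

**Select a context (Line 4).** We apply a cutting-plane or gradient rule to the vectors $\hat\theta_{c_1},\dots,\hat\theta_{c_{t-1}}$ found for this mode (Lemma 5).

**Search when $K\le d$ (Line 5).** A *mixture* is a distribution $w$ on $C$, and we write $\theta_w=\sum_cw(c)\theta_c$. For each mode, we first compute $\lceil\ln(12K)\rceil$ independent mixtures by self-play (Lemma 6). Given $\xi_t$, we keep the mixture whose estimated value $\theta_w^\top\xi_t$ is smallest. We split its support into halves, keep the conditional mixture with the smaller estimated value, and repeat until one controller remains.

**Search when $K>d$ (Line 5).** We compute one pilot per controller and reuse it for all modes. We choose the controller with the smallest estimated logit at $\xi_t$, using the fit for members of $C'$ and the pilot otherwise. Ties are broken by index.

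**Theorem 2.** *For all $n\ge2$, $d,K\ge1$ and $0<\epsilon\le1/2$, Algorithm 1 uses $\tilde O(F)$ runs and achieves $\mathrm{Gap}\le\epsilon$ with probability at least $2/3$. Hence $T^*=\tilde\Theta(F)$ for $\epsilon\le1/288$.*

**Remark 2.** As $n$ grows, each additional controller costs about $1/\epsilon^2$ runs if there is one mode, $d/\epsilon^2$ runs if there are $d$ modes, and $d^2/\epsilon^2$ runs if there are at least $n$ modes. Theorem 2 counts runs and makes no claim about computation time.

## VI. CONSEQUENCES

### A. RQ1: How far can the regret bound be improved?

The rate $nd/\sqrt T$ of [1] can be lowered to $d\sqrt{n/T}$. In the following range it can be lowered no further, apart from logarithms.

**Corollary 1.** *On every domain, $\tilde O(nd^2/\epsilon^2)$ runs suffice for $\mathrm{Reg}\le\epsilon$ with probability $2/3$. If $d\ge1800$, $2\le n\le e^{d/64}$ and $\epsilon\le1/288$, then $\Omega(nd^2/\epsilon^2)$ runs are necessary, even when $X$ is the unit ball.*

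### B. RQ2: Is uncertainty sampling optimal for the safety gap?

By *uncertainty sampling* we mean the rule that runs a pair $(c,\xi)$ maximizing $\xi^\top H_c^{-1}\xi$, where
$$H_c=\rho I+\sum_{\text{past runs }t\text{ of }c}\dot\sigma(\hat\theta_c^\top\xi_t)\,\xi_t\xi_t^\top.$$
Here $\rho>0$ is a constant and $\hat\theta_c$ is any current estimate of norm at most $q$. This is the regularized form on which the analyses in [1], [3] rely. One arbitrary initial run per controller is allowed.

**Corollary 2.** *Let $d\ge1800$ and $n\ge2$, and let $\epsilon$ be below a constant depending on $q$ and $\rho$. On some convex domain, uncertainty sampling needs $\Omega(nd^2/\epsilon^2)$ runs to guarantee $\mathrm{Gap}\le\epsilon$ with probability $2/3$, however a deterministic monitor is computed from its data. The implied constant depends on $q$ and $\rho$. The same bound holds when controllers are sampled uniformly at random.*

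For $n\ge d^3$, both rules therefore use $\tilde\Omega(d^2)$ times as many runs as Algorithm 1.

### C. RQ3: Does determinism matter?

A *randomized monitor* maps each context to a distribution $\pi(\cdot\mid\xi)$ on $C$. We define its gap using the violation probability $\sum_c\pi(c\mid\xi)p_c(\xi)$.

**Theorem 3.** *On every convex domain and for $0<\epsilon\le1/2$, $\tilde O((n+d^2)/\epsilon^2)$ runs suffice to learn a randomized monitor with gap at most $\epsilon$, with probability at least $2/3$.*

Suppose $d\le n\le d^2$ and $\epsilon\le\min\{d^{-1/2},1/288\}$. Over convex domains, deterministic monitors then need $\Omega(d^3/\epsilon^2)$ runs, while randomized monitors need only $\tilde O(d^2/\epsilon^2)$.

Sampling directly from a good mixture does not prove Theorem 3, because a small average logit does not imply a small average probability. Our monitor corrects for this by reweighting the mixture in each context, using many very coarse estimates.

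## VII. CONCLUSION

We determined, up to logarithmic factors, the number of runs needed to learn a deterministic monitor with a small safety gap in the bounded logistic model. Convexity of the domain makes large ensembles cheap to search, but a learner may still have to fit on the order of $d$ controllers. Randomized selection avoids that cost. We have not determined the best dependence on $q$, or the minimax rate for randomized monitors.

## APPENDIX OUTLINE

- Appendix A states the published results that we use.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D proves Corollaries 1 and 2.
- Appendix E proves Theorem 3.

## APPENDIX A: STANDARD RESULTS

Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker, we use the following facts.

**(S1) Log-Sobolev inequality [13, Thm. 5.1].** Let $s$ be uniform on a Boolean cube, and let $s^k$ be $s$ with bit $k$ flipped. For every real function $f$,
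$$\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le\tfrac12\sum_k\mathbb E\big(f(s)-f(s^k)\big)^2.$$

**(S2) Divergences.** For distributions $P,P'$ on a finite set, $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. The divergence between Bernoulli laws with logits $\ell,\ell'$ is at most $(\ell-\ell')^2/8$, since $\dot\sigma\le1/4$.

**(S3) Kiefer–Wolfowitz [14, Thm. 21.1].** If a compact set $X$ spans $\mathbb R^d$, there is a finitely supported distribution $\mu$ on $X$ such that $\Sigma=\mathbb E_\mu[xx^\top]$ satisfies $\|\xi\|_{\Sigma^{-1}}^2\le d$ on $X$.

**(S4) Online gradient ascent [15].** Let a compact convex set have diameter at most $D$ in a Euclidean norm, and let $g_1,\dots,g_N$ have dual norm at most $G$. Projected gradient ascent with step $D/(G\sqrt N)$ chooses $\xi_t$ from $g_1,\dots,g_{t-1}$. It ensures $\sum_tg_t^\top(\xi-\xi_t)\le DG\sqrt N$ for every $\xi$ in the set.

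**(S5) Exponential weights [14, Ch. 11].** For nonnegative vectors $L_t\in\mathbb R^n$, put $w_t(c)\propto\exp(-\eta\sum_{t'<t}L_{t'}(c))$. For every $c$,
$$\sum_t\big(w_t^\top L_t-L_t(c)\big)\le\frac{\ln n}{\eta}+\frac\eta2\sum_{t,c'}w_t(c')L_t(c')^2.$$

**(S6) Grünbaum's inequality [12, §2.1].** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

## APPENDIX B: PROOF OF THEOREM 1

### 1) Results needed to prove Theorem 1

Consider the ensemble of Section IV, with $s=(s_{ji})$ uniform on $Q^{Jh}$. Call a monitor *adequate for $s$* if the controller it selects has excess at most $\lambda/4$ in every context of the $J$ modes.

Since $\dot\sigma>1/6$ on $[-1,1]$, we have $\sigma(-a+\lambda/4)\ge\sigma(-a)+\epsilon$. So every monitor with gap at most $\epsilon$ is adequate.

**Lemma 1.** *Every fixed monitor is adequate with probability at most $\exp(-Jhm/288)$.*

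*Proof.* Fix $\pi$. We may assume that it is adequate for at least one $s$.

For $S\subseteq\{1,\dots,h\}$ with $|S|\le h/9$, define $y^S$ by
$$a y^S_i=2\lambda\quad(i\in S),\qquad a y^S_i=-\frac{2\lambda|S|}{h-|S|}\ge-\frac\lambda4\quad(i\notin S).$$
Its coordinates sum to zero, and $\|y^S\|\le2\lambda\sqrt h/a=1/2$. Thus $(u_j,y^S,z)/\sqrt3$ belongs to mode $j$ for every $z\in Q$.

At these contexts, the following hold for every $s$, by (2) and $a\ge4\lambda$.

- A zero controller has excess $a>\lambda/4$.
- A controller $(j',i,\pm)$ with $j'\ne j$ has excess at least $a/2-\lambda/4-\lambda>\lambda/4$.
- A controller $(j,i,\pm)$ with $i\in S$ has excess at least $2\lambda-\lambda>\lambda/4$.

So at these contexts, $\pi$ uses only controllers $(j,i,\pm)$ with $i\notin S$. One of them, say $(j,i,\varsigma)$, is used on a set $A\subseteq Q$ of density at least $1/(2h)$. By (2), adequacy forces
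$$s_{ji}\in E_{ji}:=\{x\in Q:\ \varsigma\,x^\top z\le1/2\text{ for all }z\in A\}.$$

We bound the density of $E_{ji}$. Let $f$ be the Hamming distance to $A$, and let $\bar f$ be its mean on $Q$. If $x\in E_{ji}$, then $f(\varsigma x)\ge m/4$. McDiarmid's inequality gives
$$\Pr(A)\le e^{-2\bar f^2/m},\qquad \Pr(E_{ji})\le e^{-2(m/4-\bar f)_+^2/m}.$$
Since $\bar f^2+(m/4-\bar f)_+^2\ge m^2/32$, the product of these probabilities is at most $e^{-m/16}$. Using $h\le m$ and $m\ge600$, we get
$$\Pr(E_{ji})\le2h\,e^{-m/16}\le e^{-m/32}.$$

For each mode, start with $S=\emptyset$. Find $i$ as above, add it to $S$, and repeat while $|S|\le h/9$. This yields at least $h/9$ distinct indices per mode. The indices and the sets $E_{ji}$ depend only on $\pi$, and the vectors $s_{ji}$ are independent. Multiplying at least $Jh/9$ probabilities proves the lemma. ∎

**Lemma 2.** *Suppose a learner with a finite budget, allowed to use any contexts in the unit ball, outputs an adequate monitor with probability at least $2/3$. Let $T'$ be its expected number of runs of the $2Jh$ paired controllers. Then*
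$$T'\ge\frac{Jhm^2}{648\lambda^2}.$$

*Proof.* Let $\mathcal I$ be the mutual information between $s$ and the learner's seed together with its observations.

Adequacy has probability at least $2/3$ under their joint law. By Lemma 1, it has probability at most $e^{-Jhm/288}$ under the product of the marginals. Data processing and $m\ge600$ give
$$\mathcal I\ge\frac23\cdot\frac{Jhm}{288}-\ln2\ge\frac{Jhm}{864}.\tag{3}$$

Now fix the seed, and let $P_s$ be the law of the observation sequence $\omega$. Apply (S1) to $f(s)=\sqrt{P_s(\omega)}$ and sum over $\omega$. The left sides add up to $I(s;\omega)$. By (S2),
$$I(s;\omega)\le\tfrac12\sum_k\mathbb E_s\,\mathrm{KL}(P_s\|P_{s^k}).$$

Consider a run of $(j,i,\pm)$ at $(u,y,z)/\sqrt3$. Here $\|z\|^2\le3$. Flipping bit $l$ of $s_{ji}$ changes the logit by $2\lambda|z_l|/\sqrt m$, and the bits of other hidden vectors have no effect. The squared changes therefore sum to at most $12\lambda^2/m$. Runs of zero controllers contribute nothing.

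By the chain rule and (S2), averaged over the seed,
$$\mathcal I\le\frac12\cdot\frac18\cdot\frac{12\lambda^2}{m}\,T'=\frac{3\lambda^2}{4m}\,T'.$$
Combining this with (3) proves the lemma. ∎

**Lemma 3.** *For all $n\ge2$, $d,K\ge1$ and $\epsilon\le1/288$, we have $T^*\ge nL/(216\lambda^2)$, where $L=\min\{K,d,\lfloor n/2\rfloor\}$ and $\lambda=24\epsilon$.*

*Proof.* Let $X=\{e_1,\dots,e_L\}$. Draw distinct controllers $c_1,\dots,c_L$ uniformly. Put $\theta_{c_j}=-\lambda e_j$, and let all other parameters be zero. Gap at most $\epsilon$ forces $\pi(e_j)=c_j$ for every $j$.

Take a successful learner with budget $T$. Some context $e_j$ receives at most $T/L$ runs in expectation. Stop the learner if it tries to exceed $T_0=12T/L$ runs there. By Markov's inequality, it still finds $c_j$ with probability at least $7/12$.

Condition on all $c_{j'}$ with $j'\ne j$. Then $c_j$ is uniform on $n'=n-L+1\ge\max\{2,n/2\}$ candidates. Let $P_c$ be the law of the stopped experiment when $c_j=c$. Let $P_0$ be its law when every logit at $e_j$ is zero.

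By (S2) and the chain rule, $\sum_c\mathrm{KL}(P_0\|P_c)\le\lambda^2T_0/8$. Pinsker's and Jensen's inequalities bound the success probability by
$$\frac1{n'}+\sqrt{\frac{\lambda^2T_0}{16n'}}.$$
This must be at least $7/12$, so $T_0\ge n'/(9\lambda^2)$. The claim follows. ∎

### 2) Proof of Theorem 1

Write $F=F_1+F_2$ for the two terms of $F$.

If $n\ge\min\{K,d\}$, Lemma 3 gives $T^*=\Omega(F_1)$. Otherwise $n<K$, so $F_2=nd^2/\epsilon^2\ge F_1$. It remains to bound $T^*$ in terms of $F_2$.

Suppose first that $d\ge1800$ and $\min\{K,n\}\le e^{d/64}$. Choose
$$h=\min\{m,\lfloor1/(144\lambda^2)\rfloor,\lfloor n/2\rfloor\},\qquad J=\min\{K,\lfloor n/(2h)\rfloor\}.$$
Since $m\ge d/4$, these satisfy (1). Either $J=K$ or $Jh\ge n/4$. In both cases $Jh=\Omega(\min\{n,Kd,K/\epsilon^2\})$, and Lemma 2 gives $T^*=\Omega(F_2)$.

For the other cases, use $F_2\le nd^2/\epsilon^2$ and the bound $T^*=\Omega(n/\epsilon^2)$ from Lemma 3. If $d<1800$, these give $T^*=\Omega(F_2)$. If $\min\{K,n\}>e^{d/64}$, then $d<64\ln n$, and they give $T^*=\Omega(F_2/\ln^2n)$. All constants are absolute. ∎

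## APPENDIX C: PROOF OF THEOREM 2

### 1) Estimating logits

By passing to the span of $X$, we may assume that $X$ spans $\mathbb R^d$. Take $\mu$ and $\Sigma$ from (S3). Put $\beta=b_0\epsilon/(nd)$, where $b_0>0$ is a sufficiently small constant depending on $q$.

A *probe* of $(c,\xi)$ consists of $R=\lceil\kappa\ln(\kappa/\beta)\rceil$ runs. Let $G_1$ and $G_0$ be the lengths of the initial streaks of violations and of non-violations. One of them is zero. The probe returns
$$Z=\sum_{l=1}^{G_1}\frac1l-\sum_{l=1}^{G_0}\frac1l,\qquad |Z|\le B:=1+\ln R.$$
With $p=p_c(\xi)$, we have $\mathbb EZ=\sum_{l\le R}(p^l-(1-p)^l)/l$. The infinite series equals $\ln(p/(1-p))=\theta_c^\top\xi$. Since $p,1-p\ge1/\kappa$, each of its two tails lies in $[0,\kappa e^{-R/\kappa}]$. Hence
$$|\mathbb EZ-\theta_c^\top\xi|\le\beta.$$

A *vector probe* of $c$ draws $x\sim\mu$, probes $(c,x)$, and returns $g=Z\,\Sigma^{-1}x$. By (S3) and Cauchy–Schwarz, for all $\xi\in X$,
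$$\|g\|_\Sigma\le B\sqrt d,\quad |g^\top\xi|\le Bd,\quad \mathbb E(g^\top\xi)^2\le B^2d,\quad |(\mathbb Eg-\theta_c)^\top\xi|\le\beta\sqrt d.\tag{4}$$

### 2) Results needed to prove Theorem 2

**Lemma 4.** *Let $\tau\le\eta\le1$ and $0<\delta<1$.*

*(a) (Pilot.) The average $\tilde\theta_c$ of $O(B^2d\ln(2/\delta)/\eta^2)$ vector probes satisfies, for each fixed $\xi\in X$, $|(\tilde\theta_c-\theta_c)^\top\xi|\le\eta$ with probability at least $1-\delta$.*

*(b) (Fit.) From $O(B^2d^2\ln(2/\delta)/\eta^2)$ vector probes one obtains $\hat\theta_c$ with $\|\hat\theta_c\|\le q$ such that $\max_{\xi\in X}|(\hat\theta_c-\theta_c)^\top\xi|\le\eta$ with probability at least $1-\delta$.*

*Proof.* Part (a) follows from (4) and Bernstein's inequality.

For (b), let $\bar g$ be the average of $N$ vector probes. The variable $\|\bar g-\mathbb Eg\|_\Sigma$ has mean at most $B\sqrt{d/N}$ and bounded differences $2B\sqrt d/N$. By McDiarmid's inequality and (4), with probability at least $1-\delta$,
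$$\max_{\xi\in X}|(\bar g-\theta_c)^\top\xi|\le\frac{Bd}{\sqrt N}\Big(1+\sqrt{2\ln(1/\delta)}\Big)+\beta\sqrt d\le\frac\eta2.$$
Let $\hat\theta_c$ be a point of the radius-$q$ ball nearest to $\bar g$ in the seminorm $\theta\mapsto\max_X|\theta^\top\xi|$. This at most doubles the error. ∎

**Lemma 5.** *For each mode $Y$ there is a deterministic rule choosing $\xi_t\in Y$ from $g_1,\dots,g_{t-1}$ such that, whenever all $\|g_t\|\le q$,*
$$\min_{t\le M}g_t^\top(\xi-\xi_t)\le\tau\qquad\text{for every }\xi\in Y.$$

*Proof.* If $M=\lceil4q^2/\tau^2\rceil$, apply (S4) with $D=2$ and $G=q$.

Otherwise, work in the affine hull of $Y$. Put $Y_1=Y$, let $\xi_t$ be the centroid of $Y_t$, and put $Y_{t+1}=\{\xi\in Y_t:g_t^\top(\xi-\xi_t)\ge0\}$. If some $g_t^\top\xi$ is constant on $Y$, the claim is immediate.

If not, let $\gamma=\tau/(2q)$. By (S6), $\mathrm{vol}(Y_{M+1})<\gamma^d\,\mathrm{vol}(Y)$. So for every $\xi\in Y$, some point $\xi'$ of $(1-\gamma)\xi+\gamma Y$ was removed at some step $t$. Then $g_t^\top(\xi-\xi_t)\le g_t^\top(\xi-\xi')\le2q\gamma=\tau$. ∎

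**Lemma 6.** *For each mode $Y$, $\tilde O((n+d^2)/\tau^2)$ runs suffice to find a mixture $w$ such that $\max_{\xi\in Y}\theta_w^\top\xi\le v+\tau$ with probability at least $5/6$.*

*Proof.* We follow the self-play method of [7], [8]. In round $t\le N$, draw $c_t\sim w_t$. Take a probe $Z_t$ of $(c_t,\xi_t)$ and a vector probe $g_t$ of $c_t$. Update $w_t$ by (S5) with
$$L_t(c)=\mathbb 1\{c=c_t\}\,(Z_t+B)/w_t(c).$$
Update $\xi_t\in Y$ by (S4) in the norm $\|\cdot\|_{\Sigma^{-1}}$. Output $w=\frac1N\sum_tw_t$.

Let $v_Y=\max_{\xi\in Y}\min_c\theta_c^\top\xi\le v$, and let $\Lambda=\mathbb E\frac1N\sum_t\theta_{w_t}^\top\xi_t$.

Given the past, $L_t(c)$ has mean within $\beta$ of $B+\theta_c^\top\xi_t$. Also $\mathbb E\sum_cw_t(c)L_t(c)^2\le4B^2n$. The point $\bar\xi=\mathbb E\frac1N\sum_t\xi_t$ is not random, and it lies in $Y$ by convexity. Take expectations in (S5), comparing with the best controller at $\bar\xi$ and using $\eta=\sqrt{\ln n/(2B^2nN)}$. This gives
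$$\Lambda\le v_Y+2B\sqrt{2n\ln n/N}+2\beta.$$

Next, (S4) with $D=2\sqrt d$ and $G=B\sqrt d$ gives $\max_{\xi\in Y}\sum_tg_t^\top(\xi-\xi_t)\le2Bd\sqrt N$. Let $m_t$ be the mean of $g_t$ given the past. Martingale differences are orthogonal, so
$$\mathbb E\max_{\xi\in Y}\sum_t(m_t-g_t)^\top\xi\le\sqrt d\ \mathbb E\Big\|\sum_t(m_t-g_t)\Big\|_\Sigma\le Bd\sqrt N.$$
Moreover, $\mathbb E\,g_t^\top\xi_t=\mathbb E\,m_t^\top\xi_t$, and $|(m_t-\theta_{w_t})^\top\xi|\le\beta\sqrt d$ on $X$. Therefore
$$\mathbb E\max_{\xi\in Y}\theta_w^\top\xi\le\Lambda+3Bd/\sqrt N+2\beta\sqrt d.$$

For a suitable $N=O(B^2(n\ln n+d^2)/\tau^2)$, the nonnegative variable $\max_Y\theta_w^\top\xi-v_Y$ thus has mean at most $\tau/6$. Markov's inequality finishes the proof. ∎

### 3) Proof of Theorem 2

For the analysis, draw the fits of all controllers in advance, independently, with $\eta=\tau$ and $\delta=1/(12n)$. The algorithm pays only for those it uses. With probability at least $11/12$, all of them are accurate.

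If $n\le KM$, all controllers are fitted. The selected logit is then within $2\tau$ of the smallest one in every context, so $\mathrm{Reg}\le\epsilon$. The cost is $\tilde O(nd^2/\epsilon^2)=\tilde O(F)$. From now on assume $KM<n$.

*The search succeeds when $K\le d$.* By Lemma 6, with probability at least $11/12$, every mode has a mixture whose value is at most $v+\tau$ throughout the mode.

A search makes at most $1+\lceil\log_2n\rceil$ selections. In each, estimate every candidate's value to accuracy $\tau'=\tau/(1+\lceil\log_2n\rceil)$, by drawing controllers from the candidate mixture and probing them at $\xi_t$. By Hoeffding's inequality, $\tilde O(1/\tau^2)$ fresh runs per search make all estimates in all searches accurate with probability at least $11/12$.

A mixture's value is a weighted average of the values of its two halves. So each selection loses at most $2\tau'$, and the final controller has logit at most $v+3\tau$. The total search cost is $\tilde O(K(n+d^2+M)/\epsilon^2)$.

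*The search succeeds when $K>d$.* Draw independent pilots with $\eta=\tau$ and $\delta=1/(12nKM)$. They cost $\tilde O(nd/\epsilon^2)$ runs. The contexts $\xi_t$ depend on the pilots, so we use a leave-one-out argument.

For each $c$, consider a shadow execution of Lines 2–6 with the same estimates but with $c$ removed. Its at most $KM$ contexts are independent of $\tilde\theta_c$. With probability at least $11/12$, every pilot is accurate at all contexts of its own shadow execution.

The real execution and the shadow execution for $c$ visit the same contexts up to and including the one at which $c$ is first selected. After that, the algorithm uses the fit of $c$. Thus every estimate used in Line 5 has error at most $\tau$, and the selected logit is at most $v+2\tau$.

*The monitor has a small gap.* In either case, all the events above hold with probability at least $3/4$. Take $\xi\in X$, and let $t$ be the step given by Lemma 5 for a mode containing $\xi$. Then
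$$\theta_{\pi(\xi)}^\top\xi\le\hat\theta_{c_t}^\top\xi+\tau\le\hat\theta_{c_t}^\top\xi_t+2\tau\le\theta_{c_t}^\top\xi_t+3\tau\le v+6\tau.$$
Since $\dot\sigma\le1/4$, the gap is at most $\epsilon$.

The fits cost $\tilde O(KMd^2/\epsilon^2)$ runs, and $KM=\min\{n,KM\}=\tilde O(\min\{n,Kd,K/\epsilon^2\})$. Adding the search cost gives $\tilde O(F)$. ∎

## APPENDIX D: PROOFS OF THE COROLLARIES

### 1) Proof of Corollary 1

For the upper bound, fit every controller, as in the first case of the proof of Theorem 2.

For the lower bound, take the ensemble of Section IV with $h=1$ and $J=\lfloor n/2\rfloor$. A monitor with regret at most $\epsilon$ on the unit ball has violation probability at most $\sigma(-a)+\epsilon$ on the $J$ modes. It is therefore adequate, and Lemma 2 applies. ∎

### 2) Proof of Corollary 2

Take the ensemble of Section IV with $h=J=1$. Its domain is convex. By Lemma 2, the single pair must receive $\Omega(d^2/\epsilon^2)$ runs in expectation. Uniform sampling gives it $2T/n$ runs in expectation, which proves the claim for that rule.

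For uncertainty sampling, it suffices to show that every controller receives $O(d+T/n)$ runs. For small $\epsilon$, this forces $T/n=\Omega(d^2/\epsilon^2)$.

Let $V_{c,N}$ be $I$ plus the sum of $\xi\xi^\top$ over the first $N$ runs of $c$. Put $U_{c,N}=\max_{\xi\in X}\xi^\top V_{c,N}^{-1}\xi$. This is at most $1$ and is nonincreasing in $N$. We omit $N$ for current values. At all times,
$$\min\{\rho,1/\kappa\}\,V_c\preceq H_c\preceq\max\{\rho,1/4\}\,V_c.$$
So there is a constant $D\ge1$ such that, whenever the rule picks $(c,\xi)$,
$$\xi^\top V_c^{-1}\xi\ge U_{c'}/D\qquad\text{for every }c'\in C.\tag{5}$$

Suppose $c$ receives at least $2N$ runs, with $N\ge1$. Then
$$\frac{NU_{c,2N}}{2D}\le\ln\frac{\det V_{c,2N}}{\det V_{c,N}}\le d\ln\Big(1+\frac{NU_{c,N}}{d}\Big).$$
The left inequality uses the rank-one determinant formula, (5), and $\ln(1+x)\ge x/2$ on $[0,1]$. The right one is the AM–GM inequality for the eigenvalues of $V_{c,N}^{-1}V_{c,2N}$.

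Put $\alpha_N=NU_{c,N}/d$. Then $\alpha_1\le1$ and $\alpha_{2N}\le4D\ln(1+\alpha_N)\le4D\sqrt{\alpha_N}$. Hence $\alpha_N\le16D^2$ when $N$ is a power of two, and by monotonicity
$$U_{c,N}\le32D^2d/N\qquad(N\ge1).\tag{6}$$

For a bound in the other direction, average over the contexts $(u_1,0,z)/\sqrt3$ with $z\in Q$. With $l$ ranging over the $m$ coordinates of $z$,
$$U_{c',N}\ge\frac1{3m}\sum_l(V_{c',N}^{-1})_{ll}\ge\frac1{3m}\sum_l\frac1{(V_{c',N})_{ll}}\ge\frac{m}{3(m+N)}.\tag{7}$$

At any time, some controller $c'$ has had at most $T/n$ runs. If $c$ is picked after $N\ge1$ runs of its own, (5)–(7) give
$$\frac{32D^2d}{N}\ge\frac{m}{3D(m+T/n)}.$$
Thus $N=O(d+T/n)$. ∎

## APPENDIX E: PROOF OF THEOREM 3

By Lemma 6, with probability at least $5/6$ we obtain a mixture $w$ with $\theta_w^\top\xi\le v+\tau$ on $X$. Condition on $w$.

### 1) A reweighting inequality

Let $r=\lceil4(q+1)\rceil$, and put $\phi(\ell)=(1-2\ell/r)^r$ for $|\ell|\le q+1$. Then $(\ln\phi)'\le-1$.

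Since $|(\ln\dot\sigma)'|\le1$, the slope of $\sigma$ between $\ell$ and $\bar\ell$ is within a factor $e^{|\ell-\bar\ell|}$ of $\dot\sigma(\bar\ell)$. For $\ell>\bar\ell$ we have $\phi(\ell)\le e^{-|\ell-\bar\ell|}\phi(\bar\ell)$, and for $\ell<\bar\ell$ we have $\phi(\ell)\ge e^{|\ell-\bar\ell|}\phi(\bar\ell)$. In both cases,
$$\phi(\ell)\big(\sigma(\ell)-\sigma(\bar\ell)\big)\le\phi(\bar\ell)\,\dot\sigma(\bar\ell)\,(\ell-\bar\ell).$$
Take $\ell=\theta_c^\top\xi$ and $\bar\ell=\theta_w^\top\xi$, and average over $c\sim w$. The right side averages to zero, so
$$\mathbb E_{c\sim w}\Big[\phi(\theta_c^\top\xi)\big(p_c(\xi)-\sigma(\theta_w^\top\xi)\big)\Big]\le0\qquad(\xi\in X).\tag{8}$$

### 2) The monitor

Draw $c_1,\dots,c_N$ independently from $w$. For each $i$, compute $r$ fresh independent pilots $\tilde\theta_{i1},\dots,\tilde\theta_{ir}$ of $c_i$, with $\eta=1$ and $\delta=\beta/(Bd)$. This costs $\tilde O(d)$ runs for each $i$.

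Let $[\cdot]$ denote clipping to $[-q-1,q+1]$, and define
$$\Phi_i(\xi)=\prod_{l=1}^r\Big(1-\frac{2[\tilde\theta_{il}^\top\xi]}{r}\Big)\in\big[2^{-r},(3/2)^r\big].$$
In context $\xi$, the monitor draws an index $i$ with probability proportional to $\Phi_i(\xi)$ and uses $c_i$.

### 3) Analysis

Fix $\xi$ and condition on $c_i$. Clipping occurs with probability at most $\delta$, and it changes the value by at most $Bd$. By (4), each clipped estimate therefore has mean within $2\beta\sqrt d$ of $\theta_{c_i}^\top\xi$. The $r$ factors are independent, so
$$\mathbb E[\Phi_i(\xi)\mid c_i]=\phi(\theta_{c_i}^\top\xi)+O(\beta\sqrt d).$$
Put $\Psi_i(\xi)=\Phi_i(\xi)\big(p_{c_i}(\xi)-\sigma(\theta_w^\top\xi)\big)$ and $\zeta=2^{-r}\epsilon/6$. By (8), $\mathbb E\Psi_i(\xi)\le\zeta$ if $b_0$ is small enough.

The functions $\Psi_i$ are independent and bounded by a constant. They are $O(B\sqrt d)$-Lipschitz in $\|\cdot\|_{\Sigma^{-1}}$, because $\|\tilde\theta_{il}\|_\Sigma\le B\sqrt d$ and $\|\theta_c\|_\Sigma\le q$. In that norm, $X$ lies in a ball of radius $\sqrt d$. So $X$ has a net of size $\exp(O(d\ln(Bd/\epsilon)))$ such that moving to the nearest net point changes each $\Psi_i$ by at most $\zeta$.

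Apply Hoeffding's inequality and a union bound over the net. For a suitable $N=\tilde O(d/\epsilon^2)$, with probability at least $5/6$,
$$\frac1N\sum_i\Psi_i(\xi)\le3\zeta\qquad\text{for all }\xi\in X.$$
On this event, the monitor's violation probability at any $\xi\in X$ is
$$\sigma(\theta_w^\top\xi)+\frac{\sum_i\Psi_i(\xi)}{\sum_i\Phi_i(\xi)}\le p^*+\frac\tau4+3\cdot2^r\zeta\le p^*+\epsilon.$$
The total failure probability is at most $1/3$. The total cost is $\tilde O((n+d^2)/\epsilon^2)+N\cdot\tilde O(d)=\tilde O((n+d^2)/\epsilon^2)$ runs. ∎
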